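\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\X}{\mathcal{X}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf The finite sample breakdown point of Tukey's halfspace median in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

For symmetric distributions in a fixed dimension $d$, the finite sample breakdown point of Tukey's halfspace median tends to $1/3$ as the sample size $n$ grows. We let $d$ grow with $n$ and obtain exact asymptotics at both ends of the range $0<d/n<1$. For a wide class of elliptical distributions, when $d\to\infty$ and $d/n\to0$, the breakdown point is $1/3-(\kappa+o_P(1))\sqrt{d/n}$. The constant $\kappa\in(0.393,0.396)$ is the same throughout the class and is given by the ground state energy of a spherical spin glass. For normal data with $d/n\to1-\delta\in(0,1)$, the breakdown point stays away from both $0$ and $1/3$, and it is asymptotic to $\delta/\{2e\log(1/\delta)\}$ as $\delta\to0$. The corresponding laws for the maximum halfspace depth are established along the way.

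\section{Introduction}

Let $\X=\{X_1,\dots,X_n\}$ be a random sample from a distribution $F$ on $\R^d$, $d\ge2$, with empirical measure $P_n$. The halfspace depth of Tukey (1975) and its maximum are
\[
D(x,F_n)=\inf_{v\in\Sph}P_n(v^\top X\le v^\top x),\qquad \lambda^*=\max_xD(x,F_n),
\]
where $\Sph$ is the unit sphere. The \emph{halfspace median} (\emph{HM}), written $T^*(\X)$, is the centroid of the convex set of deepest points. Its finite sample addition breakdown point $\varepsilon(T^*,\X)$ is $m/(n+m)$, where $m$ is the least number of added points that can carry $T^*$ arbitrarily far.

Donoho and Gasko (1992) showed that $\varepsilon(T^*,\X)\ge1/(d+1)$ for data in general position, and that $\varepsilon(T^*,\X)\to1/3$ if $F$ is absolutely continuous and centrally symmetric. Liu, Luo and Zuo (2016) obtained the same limit assuming only halfspace symmetry and smoothness at the center. Liu, Zuo and Wang (2016) observed that such limits conceal the effect of the dimension. For data in general position they expressed $\varepsilon(T^*,\X)$ through the maximum depths of the projections of $\X$.

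These results do not say how large the breakdown point is for a high-dimensional sample. The Vapnik--Chervonenkis inequality, used as in Chen, Gao and Ren (2018), gives $\varepsilon(T^*,\X)\ge1/3-O_P(\sqrt{d/n})$ under symmetry. This bound is one-sided and does not identify the constant. It also rests on the depth of the true center, which is zero with high probability once $d/n$ stays above $1/2$ (Wendel, 1962).

We determine the effect of the dimension at both ends of its range. Theorem 1 shows that, for elliptical data,
\begin{equation}\label{law1}
\varepsilon(T^*,\X)=\frac13-(\kappa+o_P(1))\sqrt{\frac dn}\qquad\text{as } d\to\infty,\ d/n\to0,
\end{equation}
where $\kappa$ is the value of an explicit variational problem. No moments are assumed, and $d/n$ may tend to zero arbitrarily slowly. Theorem 2 treats normal data with $d/n\to1-\delta$. It shows that \emph{HM} resists a positive fraction of outliers for every $\delta\in(0,1)$, and that this fraction is
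\begin{equation}\label{law2}
(1+o(1))\,\frac{\delta}{2e\log(1/\delta)}\qquad\text{as }\delta\to0.
\end{equation}

In both cases the harder task is to bound the depth of all points at once. For \eqref{law1} we cover $\R^d$ by a bounded number of nearly optimal halfspaces, using a theorem of Subag (2024) on spin glasses. The reduction to a spin glass is in the spirit of the work of Dembo, Montanari and Sen (2017) on cuts of random graphs. The lower bound in \eqref{law2} follows by duality from the neighborliness theorems of Donoho and Tanner (2005, 2009). The matching upper bound requires a separate argument.

Section 2 reduces the problem to the maximum depth. Section 3 introduces the constant in \eqref{law1}. Sections 4 and 5 prove the two theorems, and Section 6 describes what remains open. Throughout, `w.h.p.' means with probability tending to one, and $C$ denotes absolute constants.

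\section{Reduction to the maximum depth}

For $u\in\Sph$, let $\lambda_u^*$ be the maximum depth of the projection of $\X$ onto $u^\perp$. The first inequality below is due to Donoho and Gasko (1992), and the second is Lemma 4 of Liu, Luo and Zuo (2016). We include a short proof.

\head{Lemma 1} For every data set and every $u\in\Sph$,
\[
\frac{\lambda^*}{1+\lambda^*}\le\varepsilon(T^*,\X)\le\frac{\lambda_u^*}{1+\lambda_u^*}.
\]

\head{Proof} Count depth in numbers of points, and let $Q$ be the convex hull of $\X$. After $m$ points are added, every point outside $Q$ has depth at most $m$. If $m<n\lambda^*$, the deepest points therefore remain in $Q$.

Now let $m=n\lambda_u^*$. Each $x\in Q$ lies in a closed halfspace that is parallel to $u$ and contains at most $m$ sample points. It lies in the interior of a slightly larger halfspace with the same properties. By compactness there are finitely many affine functions $f_j$, constant along $u$, with $\min_jf_j\le0$ on $Q$ and $\#\{i:f_j(X_i)\le0\}\le m$. For small $\eta>0$, the functions
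\[
\tilde f_j(x)=f_j(x)+\eta\,(u^\top x-\max_iu^\top X_i)
\]
retain the last two properties.

Add $m$ copies of $tu$, with $t$ so large that all $\tilde f_j(tu)>0$. Then no point has depth above $m$, so $tu$ is a deepest point. An affine function takes at the centroid of a compact convex set in $\R^d$ a value at least $(\max+\,d\min)/(d+1)$. Hence the contaminated median satisfies $u^\top T^*\ge(t+d\min_iu^\top X_i)/(d+1)$, which tends to infinity with $t$. \done

\section{A variational constant}

Let
\[
\xi(t)=\frac2\pi(\arcsin t-t),\qquad\text{so that}\qquad \xi''(t)=\frac{2t}{\pi(1-t^2)^{3/2}}.
\]
The power series of $\xi$ has nonnegative coefficients and starts with a cubic term. Write $\xi_m$ for its truncation at degree $m\ge3$. For $\zeta=\xi$ or $\zeta=\xi_m$, put
\begin{equation}\label{parisi}
\Par(\zeta)=\inf_\phi\ \frac12\int_0^1\Big\{\zeta''(t)\phi(t)+\frac1{\phi(t)}\Big\}\,dt,
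\end{equation}
where $\phi$ ranges over the positive, nonincreasing, concave functions on $[0,1)$. Define
\[
\Par_*=\Par(\xi),\qquad \kappa=\tfrac29\Par_*.
\]

\head{Lemma 2} We have $\sqrt\pi\le\Par_*<1.78$, and $\Par(\xi_m)\to\Par_*$ as $m\to\infty$.

\head{Proof} The inequality of arithmetic and geometric means gives
\[
\Par_*\ge\int_0^1\sqrt{\xi''(t)}\,dt=\sqrt{2/\pi}\int_0^{\pi/2}\sqrt{\cot a}\,da=\sqrt\pi .
\]
For the upper bound, let $q=0.95$. Take $\phi=(\xi'')^{-1/2}$ on $[q,1)$, and take $\phi$ linear on $[0,q]$ with $\phi(0)=13.5\,\phi(q)$. On $(q,1)$ we have $\phi''/\phi=\frac34\{t^{-2}-t^2(1-t^2)^{-2}\}<0$. At $q$, the ratio $\phi'/\phi$ drops from $-13.1\ldots$ to $-15.1\ldots$. Thus $\phi$ is admissible, and its value in \eqref{parisi} is
\[
\frac{\phi(q)}2\Big\{\xi'(q)+\frac{12.5\,\xi(q)}q\Big\}+\frac{q\log13.5}{25\,\phi(q)}+\sqrt{\frac2\pi}\int_0^{\arccos q}\sqrt{\cot a}\,da=1.779\ldots
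\]

Clearly $\Par(\xi_m)\le\Par_*$. Let $\phi_m$ attain $\Par(\xi_m)$ within $1/m$. Since $\phi_m(t)\ge(1-t)\phi_m(0)$ and $\xi_m''(t)\ge2t/\pi$, the numbers $\phi_m(0)$ are bounded. So every subsequence has a further subsequence converging pointwise to a nonincreasing concave $\phi\ge0$. Fatou's lemma shows that $\phi>0$ and that $\Par_*\le\liminf\Par(\xi_m)$. \done

Let $H_m$ be the centered Gaussian polynomial on $\Sph$ with $\E H_m(v)H_m(v')=\xi_m(v^\top v')$. Then $\sqrt dH_m$ is the Hamiltonian of a spherical mixed $p$-spin model without external field. For $\beta>0$, let $Z_\beta=\int e^{\beta\sqrt dH_m(v)}dv$, where $dv$ is the uniform probability measure. Let $G_\beta$ be the probability measure with density $e^{\beta\sqrt dH_m}/Z_\beta$. We use three known facts, in which $m$ and $\beta$ are fixed and $d\to\infty$.

\begin{enumerate}
\item[(\textbf{S1})] $d^{-1/2}\,\E\sup_vH_m(v)\to\Par(\xi_m)$ (Chen and Sen, 2017; Jagannath and Tobasco, 2017).

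\item[(\textbf{S2})] Let $\mu_\beta$ be the Parisi measure of the model, that is, the minimizer of the Crisanti--Sommers functional. It is a probability measure with compact support in $[0,1)$. Put
\[
\hat\mu(s)=\int_s^1\mu_\beta([0,t])\,dt,\qquad A(q)=\beta^2\xi_m'(q)-\int_0^q\frac{ds}{\hat\mu(s)^2}.
\]
Every point of the support maximizes $q\mapsto\int_0^qA(s)\,ds$ on $[0,1)$ (Talagrand, 2006).

\item[(\textbf{S3})] If $q$ is in the support of $\mu_\beta$, then for all $K\ge1$ and $\vartheta>0$,
\[
d^{-1}\log\E\,G_\beta^{\otimes K}\big(|v_j^\top v_l-q|<\vartheta\text{ for all }j\ne l\big)\to0
\]
(Subag, 2024, where such a $q$ is called multi-samplable).
\end{enumerate}

We need the supremum in (S1) to be nearly attained in many nearly orthogonal directions. For a function $f$ on $\Sph$, define
\[
\mathcal T_K=\{(v_1,\dots,v_K)\in(\Sph)^K:|v_j^\top v_l|\le1/K\text{ for }j\ne l\},\qquad
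M_K(f)=\sup_{\mathcal T_K}\frac1K\sum_{j=1}^Kf(v_j).
\]
In particular $M_K(f)\le M_1(f)=\sup f$.

\head{Lemma 3} For fixed $m$ and $K$, we have $d^{-1/2}\,\E M_K(H_m)\to\Par(\xi_m)$ as $d\to\infty$.

\head{Proof} By (S1), only the lower bound needs proof. We first check that the least point $q_0$ of the support of $\mu_\beta$ is $0$. Suppose $q_0>0$. Then $\hat\mu$ is constant on $[0,q_0]$, so $A$ is strictly convex there. Also $A(0)=0$, and $A(q_0)=0$ by (S2). Hence $\int_0^{q_0}A<0$, which contradicts (S2).

Let $V=\log G_\beta^{\otimes K}(\mathcal T_K)\le0$. By (S3), $\E e^V\ge e^{-o(d)}$. Moreover, $V$ is a $2K\beta\sqrt d$-Lipschitz function of the standard normal variables defining $H_m$. If $\E V\le-cd$ along a subsequence for some $c>0$, Gaussian concentration would make $\E e^V$ exponentially small. Therefore $\E V=o(d)$. Since $V+K\log Z_\beta\le K\beta\sqrt d\,M_K(H_m)$, we get
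\begin{equation}\label{free}
d^{-1/2}\,\E M_K(H_m)\ge(\beta d)^{-1}\E\log Z_\beta-o(1).
\end{equation}

Comparing power series gives $\E\{H_m(v)-H_m(v')\}^2\le\frac4\pi\arccos(v^\top v')\le2\|v-v'\|$. By Dudley's entropy bound, uniformly in $m$ and for $0<\alpha<1$,
\begin{equation}\label{dudley}
\E\sup_{\|v-v'\|\le\alpha}|H_m(v)-H_m(v')|\le C\sqrt{d\alpha\log(e/\alpha)}.
\end{equation}
The cap of radius $\alpha$ around a maximizer of $H_m$ has measure at least $(\alpha/3)^d$. Hence
\[
(\beta d)^{-1}\E\log Z_\beta\ge d^{-1/2}\,\E\sup H_m-C\sqrt{\alpha\log(e/\alpha)}-\beta^{-1}\log(3/\alpha).
\]
Insert this in \eqref{free}, and let $d\to\infty$, then $\beta\to\infty$, then $\alpha\to0$. \done

\section{The breakdown point of \emph{HM} when $d/n\to0$}

In this section all limits are along a sequence with $d\to\infty$ and $d/n\to0$. We assume the following about the distributions.

\begin{enumerate}
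\item[(\textbf{E})] After a nonsingular affine transformation, $X$ is spherically symmetric about $0$ with $P(X=0)=0$, and the distribution function $\Psi_d$ of its first coordinate satisfies
\[
\sup_d\big|\Psi_d(t)-\tfrac12-t/\sqrt{2\pi}\big|=o(|t|)\qquad\text{as }t\to0.
\]
\end{enumerate}
The slope $1/\sqrt{2\pi}$ only fixes the scale. Condition (E) holds for normal distributions, for multivariate $t$ distributions with any fixed degrees of freedom (including the Cauchy), and for uniform distributions on balls and spheres.

By affine invariance we take $X$ spherical. We may then assume that $X_i$ is a positive multiple of $U_i$, where the pairs $(X_i,U_i)$ are i.i.d.\ and $U_i\sim N(0,I_d)$. Define
\[
S(v)=2\sqrt n\,\{\tfrac12-P_n(v^\top X\le0)\},\qquad h=\sqrt{2n/\pi}\,\bar U,\qquad W(v)=S(v)-v^\top h,
\]
where $\bar U$ is the mean of the $U_i$. Note that $\E\|h\|^2\le d$. We can write
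\[
W(v)=n^{-1/2}\sum_{i=1}^n\psi(v^\top U_i),\qquad \psi(t)=2\cdot1\{t>0\}-1-\sqrt{2/\pi}\,t.
\]
Sheppard's arcsine formula shows that $W$ is centered, with covariance $\xi(v^\top v')$.

Let $\omega(\alpha)$ be the supremum of $\sqrt n\,|(P_n-P)(\mathcal H)-(P_n-P)(\mathcal H')|$ over closed halfspaces with $P(\mathcal H\triangle\mathcal H')\le\alpha$. Set differences of halfspaces form a class of VC dimension $O(d)$. The local maximal inequality for VC classes (e.g., Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1) gives, for $0<\alpha<1$,
\[
\E\,\omega(\alpha)\le C\sqrt{d\alpha\log(e/\alpha)}+Cn^{-1/2}d\log(e/\alpha).
\]
Consequently
\begin{equation}\label{modulus}
\lim_{\alpha\to0}\limsup_{n}\ d^{-1/2}\,\E\,\omega(\alpha)=0.
\end{equation}
The halfspaces $\{v^\top x\le0\}$ and $\{v'^\top x\le0\}$ differ by a set of probability $\arccos(v^\top v')/\pi$, so
\begin{equation}\label{Sincr}
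|S(v)-S(v')|\le2\omega(\alpha)\qquad\text{if }\|v-v'\|\le\alpha.
\end{equation}

The next lemma is Lindeberg's method applied to a smoothed maximum, as in Chatterjee (2005).

\head{Lemma 4} Let $\mathcal N$ be a finite set. Let $Y_1,\dots,Y_n$ be i.i.d.\ centered random vectors indexed by $\mathcal N$, with $\E e^{3|Y_1(t)|}\le B$ for all $t$. Let $\Gamma$ be a centered Gaussian vector with the covariance of $Y_1$. Then, for $0<b\le\sqrt n$,
\[
\Big|\E\max_t n^{-1/2}\sum_iY_i(t)-\E\max_t\Gamma(t)\Big|\le\frac{C_Bb^2}{\sqrt n}+\frac{\log|\mathcal N|}b,
\]
where $C_B$ depends only on $B$.

\head{Proof} The function $\Phi(x)=b^{-1}\log\sum_te^{bx(t)}$ lies between $\max x$ and $\max x+b^{-1}\log|\mathcal N|$. Replace the $Y_i$, one at a time, by independent copies of $\Gamma$. At a given step, let $x$ be the normalized sum of the other terms, and let $Y$ be either of the two vectors being exchanged. Expand $\Phi(x+sY/\sqrt n)$ in $s\in[0,1]$. The terms of order at most two have the same expectation for both choices of $Y$.

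Write $\langle\cdot\rangle$ for the average over $t$ with weights proportional to $e^{bx(t)}$, and put $c=sb/\sqrt n\le1$. The third derivative is $b^2n^{-3/2}$ times a third central moment of $Y$. By Jensen's inequality its absolute value is at most
\[
8b^2n^{-3/2}\frac{\langle|Y|^3e^{cY}\rangle}{\langle e^{cY}\rangle}\le8b^2n^{-3/2}\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle.
\]
The weights are independent of $Y$, so the Cauchy--Schwarz inequality bounds the expectation by $C_Bb^2n^{-3/2}$. Now sum over the $n$ steps. \done

\head{Lemma 5} For every fixed $K$, we have $d^{-1/2}M_K(W)\to\Par_*$ in probability.

\head{Proof} Fix $\alpha\in(0,1)$ and $m$. Let $\mathcal N\subset\mathcal T_K$ be an $\alpha$-net for the distance $\max_j\|v_j-v_j'\|$, with $\log|\mathcal N|\le Kd\log(3/\alpha)$. We pass from $\E M_K(W)$ to $\E M_K(H_m)$ in four steps.
\begin{enumerate}
\item[(i)] Restrict the supremum to $\mathcal N$. By \eqref{Sincr}, the error is at most $2\E\,\omega(\alpha)+\alpha\sqrt d$.
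\item[(ii)] Replace $W$ by a Gaussian field with covariance $\xi(v^\top v')$. Apply Lemma 4 with $Y_i(v_1,\dots,v_K)=K^{-1}\sum_j\psi(v_j^\top U_i)$ and $b=\sqrt d\,(n/d)^{1/6}$. The error is $O(\sqrt d\,(d/n)^{1/6})$.
\item[(iii)] This Gaussian field is the sum of $H_m$ and an independent field of variance $\xi(1)-\xi_m(1)$. Removing the latter gives an error at most $[2\{\xi(1)-\xi_m(1)\}\log|\mathcal N|]^{1/2}$.
\item[(iv)] Return from $\mathcal N$ to $\mathcal T_K$. The error is bounded by \eqref{dudley}.
\end{enumerate}
Divide by $\sqrt d$, and let $n\to\infty$, then $m\to\infty$, then $\alpha\to0$. By Lemmas 2 and 3 and \eqref{modulus}, we obtain $d^{-1/2}\,\E M_K(W)\to\Par_*$.

The one-sided Efron--Stein inequality gives
\[
\mathrm{Var}\,M_1(W)\le\frac2n\,\E\sup_v\sum_i\psi(v^\top U_i)^2+2\xi(1)\le C+\frac Cn\,\E\sup_v\sum_i(v^\top U_i)^2=O(1).
\]
This settles $K=1$. The general case follows because $M_1(W)-M_K(W)$ is nonnegative and has mean $o(\sqrt d)$. \done

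\head{Theorem 1} Suppose that (E) holds, $d\to\infty$ and $d/n\to0$. Then, in probability,
\[
\sqrt{\frac nd}\,\Big(\frac12-\lambda^*\Big)\to\frac{\Par_*}2
\qquad\text{and}\qquad
\sqrt{\frac nd}\,\Big(\frac13-\varepsilon(T^*,\X)\Big)\to\kappa=\frac29\Par_*,
\]
where $\Par_*=\Par(\xi)$ is given by \eqref{parisi} and $0.393<\kappa<0.396$.

\head{Proof} (\textbf{I}) \emph{A deep point.} We have $\|\bar U\|=O_P(\sqrt{d/n})=o_P(1)$. By (E), uniformly in $v$,
\[
2\sqrt n\,\{\Psi_d(v^\top\bar U)-\tfrac12\}=v^\top h+o_P(\sqrt d),
\]
and the halfspaces $\{v^\top x\le v^\top\bar U\}$ and $\{v^\top x\le0\}$ differ by a set of $P$-measure $o_P(1)$. Thus \eqref{modulus} gives, uniformly in $v$,
\[
2\sqrt n\,\{\tfrac12-P_n(v^\top X\le v^\top\bar U)\}=W(v)+o_P(\sqrt d).
\]
Since $\lambda^*\ge D(\bar U,F_n)$, Lemma 5 yields $2\sqrt n\,(\frac12-\lambda^*)\le(\Par_*+o_P(1))\sqrt d$.

(\textbf{II}) \emph{No point is much deeper.} Fix an even $K>16$. By Lemma 5, both $M_K(W)$ and $M_1(W)$ equal $(\Par_*+o_P(1))\sqrt d$. So there is $(v_1,\dots,v_K)\in\mathcal T_K$ with
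\[
\min_jW(v_j)\ge(\Par_*-o_P(1))\sqrt d.
\]
The Gram matrix of these vectors has norm at most $2$, so $\sum_j(v_j^\top h)^2\le2\|h\|^2$. Hence there is a set $J$ of $K/2$ indices with $|v_j^\top h|\le2\|h\|/\sqrt K$ for $j\in J$.

The mean $\bar v$ of $\{v_j:j\in J\}$ has norm at most $2/\sqrt K$. Put $v_j'=(v_j-\bar v)/\|v_j-\bar v\|$, so that $\|v_j'-v_j\|\le4/\sqrt K$. Since $\sum_{j\in J}(v_j-\bar v)=0$, the halfspaces $\{x:v_j'^\top x\le0\}$, $j\in J$, cover $\R^d$. The depth of a point is at most the empirical mass of any closed halfspace containing it. Therefore, by \eqref{Sincr},
\[
2\sqrt n\,(\tfrac12-\lambda^*)\ge\min_{j\in J}S(v_j')\ge(\Par_*-o_P(1))\sqrt d-\frac{2\|h\|}{\sqrt K}-2\omega\Big(\frac4{\sqrt K}\Big).
\]
As $K$ is arbitrary, \eqref{modulus} and Part (I) prove the first limit.

(\textbf{III}) \emph{The breakdown point.} For nonrandom $u$, the projection of $X$ onto $u^\perp$ is spherical in dimension $d-1$ and has the same marginal $\Psi_d$. So the first limit also holds for $\lambda_u^*$. The map $\lambda\mapsto\lambda/(1+\lambda)$ has value $1/3$ and derivative $4/9$ at $1/2$. Lemma 1 now gives the second limit, and Lemma 2 gives the bounds on $\kappa$. \done

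\head{Remark 1} The correction is appreciable even when $n$ is much larger than $d$. With one hundred observations per dimension, $1/3-\kappa\sqrt{d/n}$ is about $0.29$.

\section{The breakdown point of \emph{HM} when $d$ is proportional to $n$}

In this section $F$ is a nondegenerate normal distribution, which we may take to be standard. Put $k=n-d-1$, and suppose that $k/n\to\delta\in(0,1)$. Write $L=\log(1/\delta)$.

We use a Gaussian form of Gale duality; compare Baryshnikov and Vitale (1994). Let $g_1,\dots,g_n$ be i.i.d.\ $N(0,I_k)$ with mean $\bar g$, and put $b_i=g_i-\bar g$. Each side of
\begin{equation}\label{gale}
\Big\{c\in\R^n:\sum_ic_i=0,\ \sum_ic_iX_i=0\Big\}=\big\{(z^\top b_i)_{i\le n}:z\in\R^k\big\}
\end{equation}
is a uniformly distributed $k$-dimensional subspace of $\{c:\sum_ic_i=0\}$. We couple the two samples so that \eqref{gale} holds.

Call $g_1,\dots,g_n$ \emph{$s$-neighborly} if, for every set of at most $s$ of these points, some affine function vanishes on that set and is positive at all the other points. Donoho and Tanner (2005, 2009) proved that there is a function $\rho_N>0$ on $(0,1)$ such that, for each $\rho<\rho_N(\delta)$, the points are $\lfloor\rho k\rfloor$-neighborly w.h.p., and that
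\begin{equation}\label{DT}
\rho_N(\delta)\sim\frac1{2eL}\qquad\text{as }\delta\to0.
\end{equation}

\head{Lemma 6} Almost surely, if $g_1,\dots,g_n$ are $s$-neighborly, then the sample mean $\bar X$ satisfies $nD(\bar X,F_n)>s$.

\head{Proof} Let $v\in\Sph$ and $f_i=v^\top(X_i-\bar X)$. The vector $f$ is nonzero, has sum zero, and is orthogonal to the subspace \eqref{gale}. Hence $\sum_if_i\,\ell(g_i)=0$ for every affine function $\ell$. Suppose that $f_i\le0$ for at most $s$ indices. Choose $\ell$ vanishing at the corresponding $g_i$ and positive at the others. Then the sum is positive, a contradiction. \done

We turn to the upper bound. Fix $\tau>1/(2e)$, and let $s=\lfloor\tau k/L\rfloor$ and $\sigma=s/n$. For $I\subset\{1,\dots,n\}$ with $|I|=s$, define
\[
a_I=\frac{(1\{i\in I\}-\sigma)_{i\le n}}{\sqrt{s(1-\sigma)}},\qquad y_I=\frac1s\sum_{i\in I}b_i.
\]
Each $a_I$ is a unit vector. The next lemma finds many nearly uncorrelated sets $I$ for which $y_I$ is unusually short. Its proof combines a second moment estimate with concentration, a device of Frieze (1990). Related moment calculations for sums of Gaussian vectors appear in Gamarnik and Zadik (2017).

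\head{Lemma 7} Suppose that $\delta$ is sufficiently small, depending only on $\tau$. Fix $M\ge2$ and $\chi>1/e$. Then w.h.p.\ there are sets $I_1,\dots,I_M$ of size $s$ with
\[
|a_{I_j}^\top a_{I_l}|\le1/M\quad(j\ne l),\qquad \|y_{I_j}\|^2\le\chi k/s.
\]

\head{Proof} The vector $Y_I=\sum_i(a_I)_ig_i$ is $N(0,I_k)$, and $\|y_I\|^2=(1-\sigma)\|Y_I\|^2/s$. Call $I$ \emph{short} if $\|Y_I\|^2\le k/e$, and let $N$ be the number of short sets. The lower tail of the chi-square distribution gives
\[
\E N=\binom ns e^{-k/(2e)+o(n)}.
\]

Suppose that $|I\cap I'|=as$. Put
\[
r=|a_I^\top a_{I'}|=\frac{|a-\sigma|}{1-\sigma},\qquad \theta=\frac{2r}{1+r},
\]
and note that $\theta^2\le\min(r,4r^2)$. For $t>0$, Markov's inequality applied to $\exp\{-t(\|Y_I\|^2+\|Y_{I'}\|^2)/2\}$ gives
\[
P(I,I'\text{ are short})\le e^{tk/e}\big[\{1+t(1+r)\}\{1+t(1-r)\}\big]^{-k/2}.
\]
Take $t=(e-1)/(1+r)$. With $c_0=1-1/e$ and $\Lambda(y)=-\log(1-y)-y$, the right side becomes $\exp\{-k/e+k\Lambda(c_0\theta)/2\}$. The power series of $\Lambda$ shows that $\Lambda(c_0\theta)\le\theta^2\Lambda(c_0)=\theta^2/e$. Thus
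\begin{equation}\label{pair}
P(I,I'\text{ are short})\le\exp\{-k/e+k\theta^2/(2e)\}.
\end{equation}

By Hoeffding's bound for sampling without replacement, the proportion of pairs $(I,I')$ with $|I\cap I'|=as$ is at most $e^{-s\,\mathrm{KL}(a)}$, where
\[
\mathrm{KL}(a)=a\log\frac a\sigma+(1-a)\log\frac{1-a}{1-\sigma}.
\]
Choose $\eta>0$ with $(1-\eta)\tau>(1+\eta)/(2e)$. For small $\delta$ and large $n$ we have $\sigma\le\min\{\delta,1/(10L)\}$. If $a\le1/(10L)$, then
\[
\mathrm{KL}(a)\ge\frac{(a-\sigma)^2}{2\max(a,\sigma)}\ge4Lr^2.
\]
If $a>1/(10L)$, then
\[
\mathrm{KL}(a)\ge a\log\frac a{e\sigma}\ge a\{L-\log(10eL)\}\ge(1-\eta)Lr.
\]
In both cases $s\,\mathrm{KL}(a)\ge(1+\eta)k\theta^2/(2e)$. By \eqref{pair}, the expected number of ordered pairs of short sets with a given value of $a$ is at most
\[
(\E N)^2\exp\{o(n)-\eta k\theta^2/(2e)\}.
\]

Summing over $a$ gives $\E N^2\le(\E N)^2e^{o(n)}$, so $P(N\ge\E N/2)\ge e^{-o(n)}$ by the Paley--Zygmund inequality. It also shows that the number $N'$ of ordered pairs of short sets with $r>1/M$ satisfies $\E N'\le(\E N)^2e^{-cn}$ for some $c>0$. By Markov's inequality, with probability at least $e^{-o(n)}$ we have both $N>0$ and $N'\le4e^{-cn/2}N^2$. On this event, for large $n$, a random choice of $M$ short sets has a positive chance of containing no pair with $r>1/M$.

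Finally, consider the minimum of $\max_j\|Y_{I_j}\|$ over all $M$-tuples with $|a_{I_j}^\top a_{I_l}|\le1/M$ for $j\ne l$. It is a $1$-Lipschitz function of $(g_1,\dots,g_n)$, and it is at most $\sqrt{k/e}$ with probability at least $e^{-o(n)}$. By Gaussian concentration it is at most $\sqrt{\chi k}$ w.h.p. \done

\head{Lemma 8} If $\delta$ is sufficiently small, depending only on $\tau$, then $n\lambda^*\le s$ w.h.p.

\head{Proof} Choose $\chi\in(1/e,2\tau)$, and then $\eta\in(0,1/2)$ such that
\begin{equation}\label{margin}
(1-2\eta)\sqrt{2\tau(1-\eta)/\chi}>1.
\end{equation}
Put $K=\lceil\delta^{\eta-1}\rceil$ and $R=\sqrt{\chi k/s}$. We show that a deep point would produce $K$ well separated vectors in $\R^k$ whose Gaussian width is too small.

(\textbf{I}) \emph{A uniform estimate.} W.h.p., $\|\bar g\|\le2\sqrt\delta$ and
\begin{equation}\label{op}
\sum_i(z^\top b_i)^2\le\sum_i(z^\top g_i)^2\le4n\|z\|^2\qquad\text{for all }z.
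\end{equation}
Let $g\sim N(0,I_k)$. We claim that w.h.p., for all $z_1,\dots,z_K$ of norm at most $4$,
\begin{equation}\label{lln}
\frac1n\sum_i\max_jz_j^\top b_i\ge\E_g\max_jz_j^\top g-\Delta,\qquad
\Delta=8\sqrt{K\delta\log(9K)}+\frac3{\sqrt K}+8\sqrt\delta.
\end{equation}
For fixed $z_j$, the average $n^{-1}\sum_i\max_jz_j^\top g_i$ is a $4/\sqrt n$-Lipschitz function of $(g_1,\dots,g_n)$. The ball of radius $4$ has a $1/K$-net with at most $(9K)^k$ points. Gaussian concentration and a union bound over $K$-tuples from the net give the first term of $\Delta$. Rounding to the net changes the average by at most $2/\sqrt K$, by \eqref{op}, and its expectation by at most $1/\sqrt K$. Replacing $g_i$ by $b_i$ costs at most $4\|\bar g\|$. This proves \eqref{lln}.

Since $\Delta\to0$ as $\delta\to0$, we may assume $\Delta<1$. Apply \eqref{lln} with $\{z_1,\dots,z_K\}=\{z,-z\}$ and $\|z\|=4$. By homogeneity,
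\begin{equation}\label{ell1}
\frac1n\sum_i|z^\top b_i|\ge\frac{\|z\|}2\qquad\text{for all }z.
\end{equation}
From now on we work on these events and on the event of Lemma 7. The number $M$ is fixed in Part (III), independently of $n$. Write $y_j=y_{I_j}$, so that $\|y_j\|\le R$.

(\textbf{II}) \emph{Representations of a deep point.} Suppose that $nD(x,F_n)>s$ for some $x$. Call $w\in\R^n$ a \emph{representation} if $w_i\ge0$, $\sum_iw_i=n$ and $x=n^{-1}\sum_iw_iX_i$.

In every direction $v$, the mean of the $s$ largest values of $v^\top X_i$ is at least $v^\top x$. By separation, $x$ lies in the convex hull of the means of $s$-point subsamples. So there is a representation $w$ with all $w_i\le1/\sigma$.

For each $j$, the point $x$ also lies in the convex hull of $\{X_i:i\notin I_j\}$. So there is a representation $w^j$ that vanishes on $I_j$. By \eqref{gale}, there are $z_j\in\R^k$ with
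\begin{equation}\label{rep}
w_i^j=w_i+z_j^\top b_i\ge0\qquad\text{for all }i.
\end{equation}
Since $n^{-1}\sum_i|w_i^j-w_i|\le2$, \eqref{ell1} gives $\|z_j\|\le4$. Then \eqref{op} gives $\|w^j\|\le(\sigma^{-1/2}+8)\sqrt n$.

(\textbf{III}) \emph{Many of the $z_j$ are far apart.} Let $m_{jl}$ be the mean of $w^j$ over $I_l$. Then $m_{jl}-1=\sqrt{(1-\sigma)/s}\;a_{I_l}^\top w^j$. The Gram matrix of the $a_{I_l}$ has norm at most $2$, so
\[
\sum_l(m_{jl}-1)^2\le2\|w^j\|^2/s\le B,
\]
where $B$ depends on $\delta$ and $\tau$, but not on $M$ or $n$.

Color the pair $\{j,l\}$ red if $\min(m_{jl},m_{lj})<1-\eta$. Otherwise color it blue if $y_j^\top y_l<-\eta R^2$, and green in the remaining case. By the last display, a red clique has at most $1+2B/\eta^2$ members. A blue clique has at most $1+1/\eta$ members, because the sum of its $y_j$ has nonnegative squared norm. By Ramsey's theorem, we can fix $M$ so large that there is always a green clique of size $K$. Relabel it as $\{1,\dots,K\}$.

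Averaging $w^j-w^l$ over $I_l$ gives $(z_j-z_l)^\top y_l=m_{jl}$. For a green pair, therefore,
\[
(z_j-z_l)^\top(y_l-y_j)\ge2(1-\eta),\qquad\|y_l-y_j\|^2\le2(1+\eta)R^2.
\]
It follows that $\|z_j-z_l\|\ge\sqrt2\,(1-2\eta)/R$.

(\textbf{IV}) \emph{The contradiction.} Let $\nu_K$ be the expected maximum of $K$ independent standard normal variables. By \eqref{rep}, \eqref{lln} and the Sudakov--Fernique inequality,
\[
1=\frac1n\sum_iw_i\ge\frac1n\sum_i\max_{j\le K}(-z_j^\top b_i)\ge\frac{(1-2\eta)\nu_K}R-\Delta.
\]
As $n\to\infty$ we have $R^2\to\chi L/\tau$. As $\delta\to0$ we have $\nu_K\sim\sqrt{2(1-\eta)L}$ and $\Delta\to0$. By \eqref{margin}, the right side exceeds $1$ for small $\delta$ and large $n$. Hence no such $x$ exists. \done

\head{Theorem 2} There are functions $0<\varepsilon_-(\delta)\le\varepsilon_+(\delta)<1/3$ on $(0,1)$ with the following properties. If $F$ is a nondegenerate normal distribution and $d/n\to1-\delta$, then
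\[
P\big\{\varepsilon_-(\delta)\le\varepsilon(T^*,\X)\le\varepsilon_+(\delta)\big\}\to1.
\]
Moreover,
\[
\varepsilon_-(\delta)\sim\varepsilon_+(\delta)\sim\frac{\delta}{2e\log(1/\delta)}\qquad\text{as }\delta\to0.
\]

\head{Proof} Let $\lambda_-=(1-\delta)\delta\rho_N(\delta)$. By Lemma 6 and the theorem of Donoho and Tanner, $\lambda^*\ge\lambda_-$ w.h.p. By Lemma 1 we may take $\varepsilon_-=\lambda_-/(1+\lambda_-)$. This is positive, and \eqref{DT} gives the stated asymptotics.

For nonrandom $u$, the projection of $\X$ onto $u^\perp$ is a normal sample in dimension $d-1$, with the same $\delta$. Let $\tau>1/(2e)$. For all sufficiently small $\delta$, Lemmas 1 and 8 give, w.h.p.,
\[
\varepsilon(T^*,\X)\le\lambda_u^*\le(1+\delta)\tau\delta/L.
\]
Letting $\tau$ decrease to $1/(2e)$ slowly enough as $\delta\to0$ defines $\varepsilon_+$ near zero, with the stated asymptotics.

It remains to find $\varepsilon_+(\delta)<1/3$ for the other values of $\delta$. Theorem 1 holds along every admissible sequence, and $\Par_*/2>0.8$. So there are $d_0$ and $\gamma_0>0$ such that, whenever $d_0\le d'\le\gamma_0n$, a normal sample in $\R^{d'}$ has maximum depth at most $\frac12-0.8\sqrt{d'/n}$ with probability at least $1/2$.

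Take $d'=\lfloor\gamma n\rfloor$ with $\gamma=\min\{\gamma_0,(1-\delta)/2\}$. Changing one observation changes the maximum depth by at most $1/n$. By McDiarmid's inequality, the maximum depth in $\R^{d'}$ is thus at most $\frac12-0.7\sqrt\gamma$ w.h.p. Projection cannot decrease the maximum depth, so the same bound holds for $\lambda_u^*$. Lemma 1 completes the proof. \done

\head{Remark 2} By Lemmas 6 and 8, the maximum depth and the depth of the sample mean also obey the law \eqref{law2}. The two lemmas further show that the constant in \eqref{DT} is sharp in probability: for $\tau>1/(2e)$ and small $\delta$, the Gaussian points w.h.p.\ fail to be $\lfloor\tau k/L\rfloor$-neighborly.

\section{Concluding remarks}

Suppose that the data are normal and that $d/n$ has a limit in $[0,1)$. The classical value $1/3$ is then the limiting breakdown point of \emph{HM} exactly when that limit is zero. For every positive limit the breakdown point is smaller, but it stays bounded away from zero, far above the worst-case guarantee $1/(d+1)$. This remains so when $d>n/2$, where the true center typically lies outside the convex hull of the sample.

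We have not proved that the breakdown point converges for a fixed ratio $d/n\in(0,1)$. Theorem 2 confines its limit points to an interval whose endpoints agree asymptotically as the ratio tends to one. Minimizing the number of points in a halfspace is the perceptron problem with errors of Gardner and Derrida (1988), so a formula for the whole curve would presumably involve the ground state of that model. It would also be of interest to know how the constant in Theorem 1 changes for halfspace symmetric distributions that are not elliptical.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baryshnikov, Y. M. and Vitale, R. A. (1994). Regular simplices and Gaussian samples. \emph{Discrete Comput. Geom.} 11, 141--147.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

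Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350, 129--173.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45, 1190--1217.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1803--1827.

Donoho, D. L. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 102, 9452--9457.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 1--53.

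Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81, 171--175.

Gamarnik, D. and Zadik, I. (2017). High dimensional regression with binary coefficients. Estimating squared error and a phase transition. \emph{Proceedings of the Conference on Learning Theory}.

Gardner, E. and Derrida, B. (1988). Optimal storage properties of neural network models. \emph{J. Phys. A} 21, 271--284.

Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352, 979--1017.

Liu, X., Luo, S. and Zuo, Y. (2016). The limit of finite sample breakdown point of Tukey's halfspace median for general data. arXiv:1604.07104.

Liu, X., Zuo, Y. and Wang, Q. (2016). Finite sample breakdown point of Tukey's halfspace median. arXiv:1604.07039.

Subag, E. (2024). Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173, 1291--1357.

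Talagrand, M. (2006). Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134, 339--382.

Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proceedings of the International Congress of Mathematicians}, Vol. 2, 523--531.

Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.

\endgroup
\end{document}
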